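# Constraints Make Additive Prompt Selection Hard: Nearly Tight Budgets at Small Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) bound the error of fixed-budget best feasible prompt identification under linear rewards. We ask how far their bound can be improved on the pool of all $2^d$ prompts built from $d$ optional components with additive effects. At gap $\Delta$, their bound calls for order $d^2\log d/\Delta^2$ evaluations on this pool, whereas $O(d+\log d/\Delta^2)$ suffice without constraints.

We consider $2\le m\le d$ objectives, $m-1$ of them constraints, with means in $[0,1]$, unit Gaussian noise and known $\Delta\le d^{-C}$, where $C$ is a universal constant. The answer is governed by $s=m\log_2(1/\Delta)$. If $s\ge C\log_2^2 d$, the minimax budget is $d\min\{d,s\}/\Delta^2$ up to factors polylogarithmic in $d$, and up to constants once $s\ge d$. If $s=T\log_2d$ for a fixed $T$ and $d$ is large, it lies between $d^{1-C/T}/\Delta^2$ and $d^{1-2^{-CT}}/\Delta^2$. The lower bounds hold for all adaptive learners, even those that know the constraint functions.

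## 1 Introduction

Prompts are often judged on several criteria at once, such as quality, length and safety. Li et al. (2026) treat the choice of a prompt under such criteria as a pure-exploration bandit problem. Consider $K$ prompts, $d$-dimensional linear rewards, one constraint and constrained gap $\Delta$. Their algorithm GENSEC then errs with probability at most $O(\log K)\exp(-\Omega(B\Delta^2/(d\log K)))$ after $B$ evaluations.

Shared structure matters most when the pool is too large to enumerate. The basic example is a prompt that includes or omits each of $d$ instructions or demonstrations. Here $K=2^d$, and the bound becomes useful at a budget of order $d^2\log d/\Delta^2$.

This looks wasteful. With a single objective, gap $\Delta$ means that each component changes the score by at least $\Delta$. An orthogonal design then finds all $d$ signs with $O(d+\log d/\Delta^2)$ evaluations. So we ask: *how much of the distance between $\log d$ and $d^2$ is forced by the constraints?*

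We make three contributions, under the assumptions listed in the abstract.

- **A lower bound.** When $s\ge C\log_2^2d$, every learner needs $d\min\{d,s\}/\Delta^2$ evaluations, up to polylogarithmic factors. With one constraint and $\Delta\le2^{-d/2}$, the bound is $\Omega(d^2/\Delta^2)$. The budget of Li et al. can then be improved by at most a factor $O(\log d)$.
- **A matching algorithm.** A screening step replaces $\log K=d$ by $O(s\log d)$. The same algorithm also identifies the Pareto set.
- **An intermediate regime.** With a fixed number of constraints and a gap that is a fixed, sufficiently large inverse power of $d$, the budget is $\Delta^{-2}$ times a quantity between two powers of $d$. Both exponents lie strictly between 0 and 1.

## 2 Related Works

**Constrained pure exploration.** Faizal and Nair (2022) introduced the constrained gap for independent arms and proved a two-armed lower bound. Mukherjee and Moharir (2026) give a lower bound for grouped arms. For linear rewards, Bian and Tan (2025) find the optimal decay rate of the posterior error on a fixed instance as $B\to\infty$. *These results do not determine the budget at which identification becomes possible on an exponentially large pool.*

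**Linear and combinatorial pure exploration.** Katz-Samuels et al. (2020) replace union bounds by Gaussian widths, and Du et al. (2021) give algorithms for combinatorial pools with full-bandit feedback. Chen et al. (2017) show that a $\log K$ factor is needed for a specially designed set family under single-coordinate observations.

The closest lower bound is $\Omega(d^2/\varepsilon^2)$ for finding an $\varepsilon$-good vertex of the hypercube (Maiti et al., 2026; see also Shamir, 2015). *It does not transfer to instances with gap $\varepsilon$, which are easy without constraints.*

**Adaptive sensing and other tools.** Arias-Castro et al. (2013) bound the energy needed to locate a sparse signal with independent entries, and Castro and Tánczos (2017) treat several structured supports. Our Lemma 4 is an analogue for supports that form a code. It uses the classical innovations view of the Gaussian channel (Duncan, 1970).

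We also borrow three other ideas. Merging integer equations into one is standard in knapsack reductions (Karp, 1972). Lemma 5 extracts Fourier characters from integer inner products, an idea used in communication complexity (Cheung et al., 2023). Appendix A.2 adapts the sampling argument of Dudley (1978), in the spirit of Alon et al. (2007).

## 3 Multi-objective Selection of Additive Prompts

A prompt is a vector $x\in\mathcal X=\{0,1\}^d$, and $|x-y|$ denotes Hamming distance. There are $m$ unknown affine objectives $\mu_j:\mathcal X\to[0,1]$, with $2\le m\le d$. This is the linear model with features $\phi(x)=(1,x)$. An evaluation of $x$ returns $\mu(x)$ plus independent $N(0,I_m)$ noise. Any prompt may be evaluated, whether feasible or not.

**Best feasible prompt identification.** Thresholds $\tau_2,\dots,\tau_m$ are given. The target $x^\star$ maximizes $\mu_1$ subject to $\mu_j\ge\tau_j$ for all $j\ge2$.

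**Definition 1 (Constrained gap).** An instance has *gap at least $\Delta$* if $\mu_j(x^\star)\ge\tau_j+\Delta$ for all $j\ge2$, and every $x\ne x^\star$ satisfies
$$\mu_1(x)\le\mu_1(x^\star)-\Delta\qquad\text{or}\qquad \mu_j(x)\le\tau_j-\Delta\ \text{ for some }j\ge2 .$$

For $m=2$, this is the condition $H\le\Delta^{-2}$ in the notation of Li et al.

**Minimax budget.** Let $B^\star=B^\star(d,m,\Delta)$ be the least budget with which some learner returns $x^\star$ with probability at least $2/3$ on every instance of gap at least $\Delta$. The learner may be adaptive and randomized, and it knows $\Delta$. We write $\lg=\log_2$ and
$$s=m\lg(1/\Delta),\qquad \kappa=\min\{d,s\},\qquad \ell=\lg(2d/\kappa).$$

## 4 Best Feasible Prompt Identification

### 4.1 A Screening Framework

The algorithm alternates estimation and elimination.

*(i) Estimation.* Take a Sylvester–Hadamard matrix of order $D$, with $d<D\le2d$. Keep $d$ nonconstant columns and read each row as a prompt, with $+1$ meaning "included". A *batch* of size $N$, where $D$ divides $N$, evaluates each row $N/D$ times.

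In the coordinates $(1,2x-1)$, the least-squares coefficients have independent $N(0,1/N)$ errors. The fitted affine functions $\widehat\mu_j$ are therefore unbiased and Gaussian, with
$$\operatorname{Var}\widehat\mu_j(x)=\frac{d+1}N,\qquad \operatorname{Var}\big(\widehat\mu_j(x)-\widehat\mu_j(y)\big)=\frac{4|x-y|}N.\tag{1}$$

*(ii) Elimination.* A prompt survives only if it clearly beats each nearby prompt in some objective.

> **Algorithm 1: Screen and Select**
>
> **Input:** budget $B$, gap $\Delta$, thresholds $\tau_j$, radius $L\le d$.
>
> 1. Let $N$ be the largest multiple of $D$ that is at most $B/2$.
> 2. Compute $\widehat\mu$ from a batch of size $N$.
> 3. Let $A$ be the set of $x$ such that $\max_j[\widehat\mu_j(x)-\widehat\mu_j(y)]\ge\Delta/2$ whenever $1\le|x-y|\le L$.
> 4. Compute $\widetilde\mu$ from a fresh batch of size $N$.
> 5. Return a maximizer of $\widetilde\mu_1$ over $\{x\in A:\widetilde\mu_j(x)\ge\tau_j\ \forall j\ge2\}$, or any prompt if this set is empty.

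### 4.2 Theoretical Analysis with Additive Rewards

**Theorem 1 (Error bound).** Let $\Delta\le1/8$, $B\ge4d$ and $L=\min\{d,\lfloor2s\rfloor+1\}$. On every instance of gap at least $\Delta$, Algorithm 1 fails with probability at most
$$4m\Big(\frac{2ed}L\Big)^{L}\exp\Big(-\frac{B\Delta^2}{128\,d}\Big).$$

**Theorem 2 (Minimax budget).** There is a universal constant $C$ such that, if $d\ge C$, $\Delta\le d^{-C}$ and $s\ge C\lg^2d$, then
$$\frac1{C\ell^5}\cdot\frac{d\kappa}{\Delta^2}\ \le\ B^\star\ \le\ C\ell\cdot\frac{d\kappa}{\Delta^2}.$$
In particular, $B^\star=\Theta(d^2/\Delta^2)$ if also $s\ge d$.

**Theorem 3 (Few constraints, polynomial gap).** There is a universal constant $C$ such that, if $T\ge C$, $d\ge d_0(T)$, $\Delta\le d^{-C}$ and $s=T\lg d$, then
$$d^{\,1-C/T}\ \le\ \Delta^2B^\star\ \le\ d^{\,1-2^{-CT}}.$$

Both lower bounds hold even when $\mu_2,\dots,\mu_m$ are known to the learner. The table gives some consequences for large $d$. Here $\widetilde\Theta$ hides powers of $\log d$.

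| Objectives | Gap | $\Delta^2B^\star$ |
|---|---|---|
| no constraint | $\Delta\le d^{-1/2}$ | $O(\log d)$ |
| $m=2$ | $\Delta=d^{-T/2}$, with $T\ge2C$ fixed | between $d^{1-C/T}$ and $d^{1-2^{-CT}}$ |
| $m=2$ | $2^{-d/2}\le\Delta\le d^{-C\lg d}$ | $\widetilde\Theta(d\log(1/\Delta))$ |
| $m=2$ | $\Delta\le2^{-d/2}$ | $\Theta(d^2)$ |
| $\lg d\le m\le d$ | $\Delta=d^{-C}$ | $\widetilde\Theta(dm)$ |

For $m=2$, the guarantee of Li et al. gives $O(d^2\log d)$ in every row, although their algorithm does not need to know $\Delta$. That guarantee is nearly optimal at exponentially small gaps. At polynomial gaps it is loose by more than a factor $d$. The last row shows that the budget can grow linearly in the number of constraints, while a union bound over objectives would suggest only $\log m$.

**Proof sketch of Theorem 2.**

**Step 1:** At resolution $\Delta/2$ there are at most $2^{2s}$ score vectors. Any $\lfloor 2s\rfloor+1$ components therefore admit an exchange that barely changes any score. No surviving prompt permits such an exchange, so $A$ has VC dimension at most $2s$ (Lemma 2). This gives the upper bound.

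**Step 2:** In the other direction, $m-1$ constraints can enforce a system of integer equations whose values take order $s$ bits to write down. We choose a system whose solutions form an error-correcting code (Lemma 3). Its symbols are encoded so that every evaluation is a weak linear measurement of a planted codeword (Lemma 5).

**Step 3:** The distance of the code creates the gap. It also rules out the usual lower-bound argument, which changes one symbol at a time. Instead we introduce an observer who opens an entry of the signal once evidence about it has accumulated, and we bound the observer's information (Lemma 4).

Full proofs are in Appendices A and B.

## 5 Pareto Prompt Set Identification

The screening step does not use the thresholds, so it also applies to the Pareto set $\mathcal X^\star$. Write $M(x,y)=\max_j[\mu_j(x)-\mu_j(y)]$. Suppose that all Pareto gaps, as defined by Auer et al. (2016) and Kone et al. (2024), are at least $\Delta$. We use only two consequences:

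- **(P1)** Each $y\notin\mathcal X^\star$ has some $x\in\mathcal X^\star$ with $\mu_j(x)\ge\mu_j(y)+\Delta$ for all $j$.
- **(P2)** Distinct $x,y\in\mathcal X^\star$ satisfy $M(x,y)\ge\Delta$.

**Corollary 1.** Assume (P1) and (P2), and take $\Delta$, $B$ and $L$ as in Theorem 1. Let Algorithm 1 return the Pareto set of $A$ under $\widetilde\mu$. Its output differs from $\mathcal X^\star$ with probability at most the bound of Theorem 1.

We do not prove a matching lower bound for this task.

## 6 Conclusion

On additive prompt pools with small gaps, constraints raise the cost of identification from $O(\log d/\Delta^2)$ to as much as $\Theta(d^2/\Delta^2)$. The quantity $m\lg(1/\Delta)$ controls the transition. The results are worst-case and statistical: the constants are large, and we make no claim about running time. The right power of $\ell$ in Theorem 2 and the exact exponent in Theorem 3 remain open.

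## References

- N. Alon, E. Fischer, I. Newman. Efficient testing of bipartite graphs for forbidden induced subgraphs. *SIAM J. Comput.*, 2007.
- E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- P. Auer, C.-K. Chiang, R. Ortner, M. Drugan. Pareto front identification from stochastic bandit feedback. *AISTATS*, 2016.
- J. Bian, V. Tan. Asymptotically optimal linear best feasible arm identification with fixed budget. *UAI*, 2025.
- R. Castro, E. Tánczos. Adaptive compressed sensing for support recovery of structured sparse sets. *IEEE Trans. Inf. Theory*, 2017.
- L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.
- T.-M. Cheung, H. Hatami, K. Hosseini, M. Shirley. Separation of the factorization norm and randomized communication complexity. *CCC*, 2023.
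- Y. Du, Y. Kuroki, W. Chen. Combinatorial pure exploration with full-bandit or partial linear feedback. *AAAI*, 2021.
- R. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- T. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.
- F. Faizal, J. Nair. Constrained pure exploration multi-armed bandits with a fixed budget. arXiv:2211.14768, 2022.
- R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
- J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. *NeurIPS*, 2020.
- C. Kone, E. Kaufmann, L. Richert. Bandit Pareto set identification: the fixed budget setting. *AISTATS*, 2024.
- D. Li, C. Shi, W. Ou, C. Shen, J. Yang. Efficient multi-objective prompt optimization via pure-exploration bandits. arXiv:2605.14553, 2026.
- A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
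- R. Mukherjee, S. Moharir. Fixed-budget constrained best arm identification in grouped bandits. arXiv:2603.04007, 2026.
- O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.

# Appendix

## A Upper Bounds

A family of binary vectors *shatters* a set of coordinates if it realizes every pattern on that set. We use the Sauer–Shelah lemma: a family in $\{0,1\}^\nu$ that shatters no $k$ coordinates has at most $\sum_{i<k}\binom\nu i\le(\nu+1)^k$ members. We also use $\sum_{i\le L}\binom di\le(ed/L)^L$ for $1\le L\le d$.

Throughout this appendix, $\Delta\le1/8$.

### A.1 Proof of Theorem 1 and Corollary 1

Let $\mathcal E$ be the event that $\widehat\mu_j(x)-\widehat\mu_j(y)$ has error less than $\Delta/2$ for all $j$ and all pairs with $|x-y|\le L$.

**Lemma 1.** We have $\mathbb P(\mathcal E^c)\le2m(2ed/L)^L\exp(-N\Delta^2/(32L))$. On $\mathcal E$, the set $A$ contains every $x$ that satisfies $M(x,y)\ge\Delta$ for all $y\ne x$.

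*Proof.* The error depends only on $j$ and on $x-y$, which takes at most $2^L(ed/L)^L$ values. By (1), its variance is at most $4L/N$. The Gaussian tail bound and a union bound give the first claim. The second follows from the definition of $A$. ∎

**Lemma 2.** Assume $\mathcal E$. Let $I_1,\dots,I_k$ be disjoint sets of $w$ coordinates each, with $kw\le L$. Suppose that for every $\sigma\in\{0,1\}^k$ there is an $x\in A$ that equals $\sigma_i$ throughout $I_i$ for all $i$. Then $(w+1)^k\le2^{2s}$.

*Proof.* For $a\in\{0,\dots,w\}^k$, let $x^a$ be the prompt made of the first $a_i$ coordinates of each $I_i$. On $\mathcal E$,
$$\widehat\mu(x^a)-\widehat\mu(0)\in(-1-\Delta/2,\ 1+\Delta/2)^m.$$
This box is covered by at most $(4/\Delta+3)^m\le\Delta^{-2m}=2^{2s}$ half-open cubes of side $\Delta/2$.

If $(w+1)^k>2^{2s}$, then two vectors $a\ne a'$ land in the same cube. Choose $x\in A$ that is $0$ on $I_i$ when $a_i\ge a_i'$ and $1$ on $I_i$ otherwise. Then $y=x+x^a-x^{a'}$ lies in $\mathcal X$, and $1\le|x-y|\le L$. Since $\widehat\mu$ is affine, $|\widehat\mu_j(x)-\widehat\mu_j(y)|<\Delta/2$ for all $j$. This contradicts $x\in A$. ∎

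*Proof of Theorem 1.* Definition 1 gives $M(x^\star,y)\ge\Delta$ for all $y\ne x^\star$. Hence $x^\star\in A$ on $\mathcal E$.

On $\mathcal E$ we also have $|A|\le(ed/L)^L$. This is trivial if $L=d$. Otherwise $L>2s$, so Lemma 2 with $w=1$ shows that $A$ shatters no $L$ coordinates, and Sauer–Shelah applies.

Given $\mathcal E$, the output is correct if $|\widetilde\mu_j(x)-\mu_j(x)|<\Delta/2$ for all $x\in A$ and all $j$. The second batch is independent of $A$. By (1), this condition fails with probability at most
$$2m(ed/L)^L\exp\big(-N\Delta^2/(8(d+1))\big).$$
Add the bound of Lemma 1, and use $L\le d$ and $N\ge B/4$. ∎

Since $m\le\kappa\le L\le3\kappa$, Theorem 1 gives $B^\star=O(d\kappa\ell/\Delta^2)$. This is the upper bound of Theorem 2.

*Proof of Corollary 1.* Let $x\in\mathcal X^\star$ and $y\ne x$. We claim that $M(x,y)\ge\Delta$. If $y\in\mathcal X^\star$, this is (P2). Otherwise, let $x'$ be the Pareto prompt that (P1) provides for $y$. If $x'=x$, the claim is immediate. If not, $M(x,y)\ge M(x,x')\ge\Delta$.

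Thus $\mathcal X^\star\subseteq A$ on $\mathcal E$. Suppose that all second-batch errors on $A$ are below $\Delta/2$. Then no member of $\mathcal X^\star$ is empirically dominated in $A$, and by (P1) every other member of $A$ is. The probability bounds are those of Theorem 1. ∎

### A.2 Proof of the Upper Bound in Theorem 3

Constants here may depend on $T$, and $d$ is large. Set
$$k=\lceil8T\rceil,\quad w=\lceil d^{1/4}\rceil,\quad L=kw,\quad a=2^{-k}/4,\quad\gamma=a/(2k),\quad Q=\lfloor d^a\rfloor .$$
Run the screening step with radius $L$. By Lemma 1, a batch of size $O(\sqrt d\log d/\Delta^2)$ gives $\mathbb P(\mathcal E)\ge5/6$. Rounding batch sizes to multiples of $D$ costs $O(d)$, which is absorbed because $\Delta\le1/d$.

Assume $\mathcal E$. Then $x^\star\in A$. By Lemma 2 with singleton sets, $A$ shatters no $\lfloor2s\rfloor+1$ coordinates. Hence $\ln|A|=O(\log^2d)$.

**Claim.** The set $A$ does not contain $Q$ points at pairwise distances greater than $d^{1-\gamma}$.

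Suppose it does. Call a coordinate *rare* if, for some $2^k$-tuple of these points, fewer than $w$ coordinates share its pattern of values on that tuple. There are at most $Q^{2^k}2^{2^k}w=O(\sqrt d)$ rare coordinates.

Sample $\nu=\lceil d^\gamma\ln d\rceil$ coordinates independently and uniformly. Some sampled coordinate is rare with probability $O(\nu/\sqrt d)=o(1)$. Two of the $Q$ points agree on the whole sample with probability at most $Q^2e^{-\nu d^{-\gamma}}\le Q^2/d=o(1)$. Fix a sample for which neither event occurs.

Since $Q>(\nu+1)^k$, Sauer–Shelah gives $k$ sampled coordinates that are shattered by some $2^k$ of the points. These coordinates have distinct patterns on that tuple. None is rare, so each pattern is shared by at least $w$ coordinates. This produces sets $I_1,\dots,I_k$ as in Lemma 2. But $(w+1)^k>d^{2T}=2^{2s}$, a contradiction. The claim follows.

Take a maximal subset of $A$ with pairwise distances greater than $d^{1-\gamma}$, and call its members *centers*. There are fewer than $Q$ centers, and every $x\in A$ is within distance $d^{1-\gamma}$ of some center $c(x)$.

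Evaluate each center $\lceil N'/Q\rceil$ times, and compute $\widetilde\mu$ from a fresh batch of size $N'$. Estimate $\mu(x)$ by the sample mean at $c(x)$ plus $\widetilde\mu(x)-\widetilde\mu(c(x))$. By (1), each coordinate of this unbiased Gaussian estimate has variance at most $5d^{1-\gamma}/N'$.

With $N'=O(d^{1-\gamma}\log^2d/\Delta^2)$, all errors on $A$ are below $\Delta/2$ with probability at least $5/6$. In that case the empirically best feasible member of $A$ is $x^\star$. For large $d$, the total budget is at most $d^{1-\gamma/2}/\Delta^2$. Finally, $\gamma/2\ge2^{-CT}$ for a universal $C$. ∎

## B Lower Bounds

In this appendix, $r=8k$ for an integer $k\ge1$, and $U$ is an alphabet of size $n\ge2^{16}$. For $z\in U^r$, let $\xi(z)\in\{0,1\}^{[r]\times U}$ have its ones at the $r$ entries $(b,z_b)$.

### B.1 A Code Defined by Few Equations

Fix a prime $P\in(rn,2rn]$, and let $g$ be the least integer with $P^g\ge n^{4k}$.

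**Lemma 3.** There are vectors $h_0$ and $h_b(u)$ in $\mathbb F_P^g$, for $b\in[r]$ and $u\in U$, such that
$$\mathcal C=\Big\{z\in U^r:\sum_{b=1}^rh_b(z_b)=h_0\Big\}$$
is nonempty and has the following properties.

- **(a)** Distinct words of $\mathcal C$ differ in more than $k$ positions.
- **(b)** For $j\le k$, any prescription of symbols in $j$ positions is met by at most $3n^{-j}|\mathcal C|$ words of $\mathcal C$.

*Proof.* Choose all the vectors independently and uniformly.

A violation of (a) gives an equation $\sum_{b\in I}(h_b(z_b)-h_b(z'_b))=0$, where $1\le|I|\le k$ and $z_b\ne z_b'$ on $I$. There are at most $2^rn^{2k}$ such equations, and each holds with probability $P^{-g}$. So (a) fails with probability at most $(256/n^2)^k<1/4$.

The events $\{z\in\mathcal C\}$ are pairwise independent, each with probability $P^{-g}$. For $0\le j\le k$, the number of codewords meeting a given prescription has mean
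$$\lambda_j=n^{r-j}P^{-g}\ge\frac{n^{7k}}{2rn^{4k+1}}\ge\frac{n^{2k}}{2r}.$$
By Chebyshev's inequality, it lies outside $[\lambda_j/2,3\lambda_j/2]$ with probability at most $8rn^{-2k}$. There are at most $2^rn^k$ prescriptions, so the total failure probability is at most $64k(256/n)^k\le1/4$.

When no failure occurs, the case $j=0$ gives $|\mathcal C|\ge\lambda_0/2>0$, and (b) follows. ∎

### B.2 Adaptive Sensing of a Codeword

**Lemma 4.** Let $Z$ be uniform on $\mathcal C$, and let $\xi=\xi(Z)$. A learner adaptively chooses $\alpha_1,\dots,\alpha_B$ with $\|\alpha_t\|_2\le\varepsilon$. It observes $Y_t=\langle\alpha_t,\xi\rangle+\eta_t$, with independent $\eta_t\sim N(0,1)$. If
$$\varepsilon^2\le\frac1{rn}\qquad\text{and}\qquad B\varepsilon^2\le2^{-24}rn,$$
then its guess $\widehat Z\in U^r$ is correct with probability less than $1/2$.

*Proof.* Suppose otherwise. By fixing its random seed, we may take the learner to be deterministic.

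**The observer.** An observer sees every $Y_t$ and also *opens* some entries of $\xi$, learning their values. The learner is not told these values. Let $\mathcal F_t$ be the observer's information after step $t$ and its openings, and put
$$R_t=Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}],\qquad v_t=\operatorname{Var}(\langle\alpha_t,\xi\rangle\mid\mathcal F_{t-1}).$$
Each entry $i$ has a score $S_i$, initially zero. The observer follows four rules.

1. At step $t$, add $\alpha_{t,i}R_t$ to the score of every unopened entry $i$.
2. Then open every unopened entry with $|S_i|\ge1/32$, one at a time in a fixed order.
3. After step $B$, open the unopened entries in the support of $\xi(\widehat Z)$, again one at a time.
4. Halt the whole experiment as soon as $k$ ones have been opened. For later steps, set $R_t=v_t=0$.

From now on $S_i$ denotes the final score. Let $O$ be the number of openings and $W\le k$ the number of ones opened. If the learner would have guessed correctly, then $W=k$. Hence
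$$\mathbb EW\ge k/2=r/16.\tag2$$

**Few entries are opened.** We have $|\langle\alpha_t,\xi\rangle|\le\varepsilon\sqrt r\le1/256$. Therefore $\mathbb E[R_t^2\mid\mathcal F_{t-1}]\le2$ and $(\mathbb ER_t^4)^{1/4}\le2$.

The scores are martingales, so $\sum_i\mathbb ES_i^2\le2B\varepsilon^2$. An entry opened by rule 2 keeps $|S_i|\ge1/32$ until the end. By Markov's inequality,
$$\mathbb EO\le r+2^{11}B\varepsilon^2\le2^{-12}rn.\tag3$$

**The measurements carry little information.** Entries opened before step $t$ are $\mathcal F_{t-1}$-measurable. Consequently
$$\mathbb E\Big[R_t\sum_{i\text{ unopened}}\alpha_{t,i}\xi_i\ \Big|\ \mathcal F_{t-1}\Big]=v_t .$$
Summing over $t$ gives $\sum_t\mathbb Ev_t=\mathbb E\sum_i\xi_iS_i\le r\,\mathbb E\max_i|S_i|$.

A score is updated only while its absolute value is below $1/32$. So $|S_i|\le1/32+\varepsilon\max_t|R_t|$. The fourth-moment bound gives $\mathbb E\max_t|R_t|\le2B^{1/4}$, and the hypotheses give $\varepsilon^4B\le2^{-24}$. Thus
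$$\sum_t\mathbb Ev_t\le r/16.\tag4$$

**Counting information.** Let $\mathcal T$ be the observer's transcript, and measure information in nats. By Lemma 3(b), $\mathcal T$ confines $Z$ to at most $3n^{-W}|\mathcal C|$ words. Hence
$$I(Z;\mathcal T)\ge\mathbb EW\cdot\ln n-\ln3.\tag5$$

Each move of the experiment is determined by the preceding transcript, so the chain rule applies move by move. Measurement $t$ contributes at most $\frac12\mathbb E\ln(1+v_t)\le\frac12\mathbb Ev_t$.

Now consider an opening whose conditional probability of showing a one is $\rho$. Its contribution is the binary entropy of $\rho$. For any $u>0$, this is at most
$$\rho\ln(1/\rho)+\rho\le\rho\ln(1/u)+u .$$
The sum of $\rho$ over all openings has expectation $\mathbb EW$. Taking $u=e^4/n$ and using (3) and (4), we obtain
$$I(Z;\mathcal T)\le\frac r{32}+\mathbb EW\,(\ln n-4)+\frac r{64}.$$
Together with (2) and (5), this gives $r/4\le4\,\mathbb EW\le3r/64+\ln3$. That is false for $r\ge8$. ∎

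### B.3 Encoding a Symbol in Components

Now let $U=\{0,\dots,q-1\}^p$ for integers $q\ge2$ and $p\ge1$, so that $n=q^p$. Put $J=pq^2$. A *block* consists of selector bits $y_z$ for $z\in U$, and bits $x_{u,j}$ for $u\in U$ and $1\le j\le J$.

An *equation of size $\Lambda$*, for an integer $\Lambda\ge2$, is a condition $E=0$. Here $E$ is affine with integer coefficients, and $|E|<\Lambda$ on all binary inputs.

**Lemma 5.** There are $p+2$ equations of size $n^9$ on a block that have exactly $n$ binary solutions. There is one solution for each $z\in U$, and its selector vector is the unit vector $e_z$.

There is also an affine map $\psi$ from the block to $\mathbb R^U$ that sends solution $z$ to $e_z$ and satisfies $\|\psi\|_2\le10pq$ on all binary inputs.

*Proof.* Impose
$$\sum_zy_z=1,\qquad\sum_{u,j}x_{u,j}\,(u,2j-1)=\sum_zy_z\sum_{(u,j):\,j\le\langle u,z\rangle}(u,2j-1).$$
The second condition is an identity in $\mathbb Z^{p+1}$. Each side of each scalar equation lies in $[0,2n^2J^2]$. Since $J\le n^3$, the size bound follows.

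The first equation forces $y=e_z$ for some $z$. Take the inner product of the second with $(2z,-1)$. The coefficient of $x_{u,j}$ becomes $2\langle u,z\rangle-2j+1$. This number is never zero, and it is positive exactly when $j\le\langle u,z\rangle$. The right side becomes the sum of all the positive coefficients. Hence $x_{u,j}=\mathbf 1\{j\le\langle u,z\rangle\}$, and this choice is indeed a solution.

For the map, let $f(j)=\cos(2\pi j/q)+\sin(2\pi j/q)$ and $F_{u,z}=f(\langle u,z\rangle)$. We have
$$f(i)f(j)=\cos\frac{2\pi(i-j)}q+\sin\frac{2\pi(i+j)}q .$$
Orthogonality of the characters of $\mathbb Z_q^p$ then gives $F^\top F=nI$. Define
$$a_u=1+\sum_{j=1}^J\big(f(j)-f(j-1)\big)x_{u,j},\qquad\psi=\frac1nF^\top a .$$

On solution $z$, the sum telescopes to $a_u=F_{u,z}$, so $\psi=e_z$. On any binary input, $|f(j)-f(j-1)|\le9/q$ gives $|a_u|\le10pq$. Therefore $\|\psi\|_2=\|a\|_2/\sqrt n\le10pq$. ∎

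### B.4 Proof of the Lower Bounds in Theorems 2 and 3

**Theorem 4.** Let $r$ be a positive multiple of 8, and let $n=q^p\ge2^{16}$. Suppose that
$$\Delta\le d^{-36},\qquad2rpq^{p+2}\le d,\qquad480\,rp\lg n\le s .$$
Then, even if the constraint functions are known,
$$B^\star\ge2^{-37}\,\frac{r^2q^{p-2}}{p^2\Delta^2}.$$

*Proof.* **Step 1: the equations.** Take $r$ disjoint blocks, each with the equations of Lemma 5. Write $y_{b,u}$ for the selectors of block $b$.

Represent $\mathbb F_P$ by $\{0,\dots,P-1\}$. For each $i\le g$, add $\lceil\lg r\rceil$ carry bits $c_{i,0},c_{i,1},\dots$ and the equation
$$\sum_{b,u}h_b(u)_i\,y_{b,u}=(h_0)_i+P\sum_l2^lc_{i,l}.$$
This equation has size $(rn)^3$. Suppose the blocks encode $z\in U^r$. The $g$ equations are then solvable exactly when $z\in\mathcal C$. In that case each carry lies in $\{0,\dots,r-1\}$ and its bits are determined.

Since $P^{g-1}<n^{r/2}$, we have
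$$g\lg(rn)\le\tfrac r2\lg n+\lg(rn)\le r\lg n.$$
There are therefore at most $rn$ carry bits, and at most $rn(J+2)\le d$ components have been used. Add one last equation, of size $d+1$, which says that the unused components sum to zero.

The solutions of the whole system are prompts $x(z)$, one for each $z\in\mathcal C$. The sizes $\Lambda_i$ of its equations satisfy $\Lambda_i\le d^9\le\Delta^{-1/4}$. Using $s\ge72\lg d$, they also satisfy
$$\sum_i\lg\Lambda_i\le9r(p+2)\lg n+3r\lg n+\lg(d+1)\le30rp\lg n+\lg(d+1)\le s/8.$$

**Step 2: merging them into $m-1$ functions.** Split the equations into consecutive groups. Close a group as soon as the product of its sizes reaches $\Delta^{-1/4}$. Every group then has product at most $\Delta^{-1/2}$.

There are at most $m-1$ groups. Otherwise we would have $\sum_i\lg\Lambda_i>(m-1)s/(4m)\ge s/8$.

Replace a group $E_1,E_2,\dots$ by
$$G=E_1+\Lambda_1E_2+\Lambda_1\Lambda_2E_3+\cdots .$$
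Then $|G|<\Delta^{-1/2}$. If $G=0$, reduction modulo $\Lambda_1$ gives $E_1=0$, and by induction every equation in the group holds.

We obtain integer-valued affine functions $G_2,\dots,G_m$, where unused ones are set to zero. Their common zeros in $\mathcal X$ are exactly the prompts $x(z)$.

**Step 3: the instances.** Let $\Psi(x)\in\mathbb R^{[r]\times U}$ concatenate the maps $\psi$ of the $r$ blocks. Put $\alpha(x)=(\Delta/k)\Psi(x)$ and $\beta=80pq\Delta$. By Lemma 5,
$$\Psi(x(z))=\xi(z),\qquad\|\alpha(x)\|_2^2\le\beta^2/r,\qquad|\langle\alpha(x),\xi(z)\rangle|\le\beta .$$

For $z\in\mathcal C$, define an instance with thresholds $\tau_j=1/2$ and
$$\mu_1(x)=\frac12-\beta\sum_{j=2}^mG_j(x)+\langle\alpha(x),\xi(z)\rangle,\qquad\mu_j(x)=\frac12+\Delta+2\Delta G_j(x)\quad(j\ge2).$$
Since $pq\le d$ and $m\le d$, every mean is within $80d^2\sqrt\Delta<1/2$ of $1/2$. So all means lie in $[0,1]$.

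The prompt $x(z)$ has $\mu_1=1/2+8\Delta$, and $\mu_j=\tau_j+\Delta$ for $j\ge2$. Any other prompt $x$ falls into one of three cases.

- **Case 1: some $G_j(x)\le-1$.** Then $\mu_j(x)\le\tau_j-\Delta$.
- **Case 2: all $G_j(x)\ge0$, and at least one is positive.** Then $\mu_1(x)\le1/2-\beta+\beta=1/2$.
- **Case 3: $x=x(z')$ with $z'\ne z$.** By Lemma 3(a), the two words agree in fewer than $7k$ positions. Then $\mu_1(x)\le1/2+7\Delta$.

Thus $x^\star=x(z)$, and the instance has gap at least $\Delta$.

**Step 4: the reduction.** The constraint functions do not depend on $z$, so their observations can be simulated. After a known offset is removed, the primary observation at $x$ is $\langle\alpha(x),\xi(z)\rangle$ plus standard Gaussian noise.

This is the setting of Lemma 4 with $\varepsilon^2=\beta^2/r$. The condition $\varepsilon^2\le1/(rn)$ holds because $\beta^2n\le6400d^3\Delta^2\le1$. Identifying $x^\star$ identifies $z$, so
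$$B^\star>2^{-24}\frac{r^2n}{\beta^2}\ge2^{-37}\frac{r^2q^{p-2}}{p^2\Delta^2}.\qquad∎$$

*Lower bound of Theorem 2.* Take $q=2$. Let $p$ be the largest integer with $2^p/p\le2^{12}d/\kappa$, and set
$$r=8\big\lfloor\kappa/(2^{18}p^2)\big\rfloor .$$
Then $16\le p\le24\ell\le24\lg d$, and the maximality of $p$ gives $2^p\ge pd/\kappa$.

For $C$ large enough, the hypotheses imply $\kappa\ge2^{18}p^2$. Hence $r$ is positive and $r\ge\kappa/(2^{16}p^2)$. Moreover,
$$2rp\,2^{p+2}\le2^{-12}\kappa\,2^p/p\le d,\qquad480rp^2\le\kappa\le s .$$
Theorem 4 applies and gives $\Delta^2B^\star=\Omega(d\kappa/p^5)=\Omega(d\kappa/\ell^5)$. ∎

*Lower bound of Theorem 3.* Assume $C\ge15360$, and take
$$r=8,\qquad p=\lfloor T/3840\rfloor,\qquad q=\big\lfloor(d/(16p))^{1/(p+2)}\big\rfloor .$$
For large $d$ we have $2^{16}\le n\le d$, so $480rp\lg n\le T\lg d=s$. The choice of $q$ gives $2rpq^{p+2}\le d$.

Theorem 4 now gives $\Delta^2B^\star\ge c_T\,d^{1-4/(p+2)}$ for some $c_T>0$. Since $4/(p+2)<C/T$, this is at least $d^{1-C/T}$ once $d\ge d_0(T)$. ∎
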